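# THE MIXED GRAPHS WHOSE POSTMAN POLYHEDRA ARE GIVEN, FOR ALL REQUIREMENTS, BY BALANCED SETS AND ODD CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting-plane algorithms for postman problems on a mixed graph can be built on a relaxation with one variable per link, formed by the trivial, balanced-set and odd cut inequalities. We determine the strongly connected mixed graphs for which these inequalities describe the whole postman polyhedron, whatever positive number of traversals is required of each link. They are the graphs that exclude two kinds of minors: a $K_4$ with two disjoint edges and at least one arc, and a prism made of three edges and two equally directed triangles. These graphs can be recognized in polynomial time, and the Mixed Chinese Postman Problem is polynomially solvable on them. They include all strongly connected planar mixed graphs whose edges lie on one face. The proof rests on a rounding theorem for circulations with parity conditions.

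**Key Words:** Polyhedral Combinatorics, Arc Routing, Mixed Chinese Postman Problem, Windy Postman Problem, Excluded Minors.

## 1 Introduction

The Chinese Postman Problem asks for a cheapest closed walk using every link of a graph. If all the links are (undirected) edges, it is a matching problem. If all are (directed) arcs, it is a flow problem. In both cases its polyhedron is completely known (Edmonds & Johnson, 1973). With links of both kinds we obtain the Mixed Chinese Postman Problem (MCPP), which is NP-hard (Papadimitriou, 1976).

Nobert & Picard (1996) attacked the MCPP by joining the two classical descriptions: *odd cut* inequalities deal with parity and *balanced-set* inequalities with direction. Corberán, Romero & Sanchis (2003) studied this formulation for the Mixed General Routing Problem and gave conditions under which its inequalities induce facets. Together with connectivity inequalities, these families solved 71 of their 100 instances without branching. It is therefore natural to ask when no other inequality is needed.

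Apart from the undirected and directed cases, the main known answers concern even graphs and series-parallel graphs. They also hold for the Windy Postman Problem, where costs depend on the direction of travel (Win, 1987; Grötschel & Win, 1992). The series-parallel case was conjectured by Win and proved by Zaragoza Martínez (2008). In the other direction, configurations with four nodes produce further facets, the zigzag inequalities (Corberán, Plana & Sanchis, 2006; Corberán et al., 2012).

In this paper we characterize the strongly connected mixed graphs for which the relaxation is complete for every choice of the required numbers of traversals. One kind of obstruction is the four-node configuration behind the zigzag inequalities. We show that there is exactly one more, a prism, which gives fractional points with denominator three.

The closest results of this type concern matrices with the Edmonds–Johnson property, for which one round of Chvátal cuts gives the integer hull under all integer bounds (Gerards & Schrijver, 1986; Del Pia & Zambelli, 2009; Del Pia, Musitelli & Zambelli, 2018). The list of excluded minors conjectured in that setting was recently shown to be incomplete by Del Pia (2026), and we make no claim of novelty for our prism as a matrix obstruction. The Edmonds–Johnson property is unchanged when a column is negated, so it does not depend on the directions of the arcs. Our property does: the prism ceases to be an obstruction when one of its triangles is reversed.

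Section 2 states the main theorem, and Section 3 proves that its condition is necessary. Section 4 introduces the rounding theorem and treats its first basic case. The other two basic cases occupy Sections 5 and 6, and the proofs are completed in Section 7. Section 8 gives applications.

## 2 Problem definition and notation

Let $G=(V,E,A)$ be a mixed graph, without loops but possibly with parallel links. The words path, circuit, connected, block and planar refer to the underlying undirected graph. A path or circuit is *traversable* if it can be followed respecting the directions of its arcs. $G$ is *strongly connected* if there is a traversable path from each vertex to every other.

For $S\subseteq V$, let $A^+(S)$ and $A^-(S)$ be the sets of arcs leaving and entering $S$, and let $A(S)$ be their union. Let $E(S)$ be the set of edges with exactly one end in $S$, and let $\delta(S)=A(S)\cup E(S)$ be the *cut-set* of $S$. We write $x(F)=\sum_{e\in F}x_e$.

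Every edge is given a reference direction. For a real vector $f$ on the links, $\partial f(v)$ is its outflow minus its inflow at $v$. We call $f$ a *circulation* if $\partial f=0$. Negative values are allowed.

A *requirement* is a vector $r\in\mathbb Z_+^{E\cup A}$. A *semitour* is a vector $x\in\mathbb Z_+^{E\cup A}$ such that the graph with $r_e+x_e$ copies of each link $e$ is even and balanced. Equivalently (Ford & Fulkerson, 1962), there is an integer circulation $X$ with

$$X_a=r_a+x_a\ \ (a\in A),\qquad |X_e|\le r_e+x_e,\quad X_e\equiv r_e+x_e\ \ (e\in E). \tag{1}$$

All congruences are modulo 2. If the links with $r_e>0$ form a connected spanning subgraph, the semitours record the extra traversals made by the closed walks that meet the requirement. The MCPP is the case $r=\mathbf 1$.

Let $\mathrm{MP}(G,r)$ be the convex hull of the semitours. Put $u_S=r(A^+(S))-r(A^-(S))-r(E(S))$. Then $\mathrm{MP}(G,r)$ is contained in the polyhedron $\mathrm{LP}(G,r)$ defined by the trivial, balanced-set and odd cut inequalities:

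$$x_e\ge0\qquad \forall e\in E\cup A, \tag{2}$$

$$-x(A^+(S))+x(A^-(S))+x(E(S))\ge u_S\qquad \forall S\subseteq V, \tag{3}$$

$$x(\delta(S))\ge 1\qquad \forall S\subseteq V \text{ with } r(\delta(S)) \text{ odd}. \tag{4}$$

A *minor* of $G$ is obtained by deleting and contracting links of either kind, and discarding loops and isolated vertices. The remaining links keep their kind and direction. We need the following graphs.

- A *crossed $K_4$* is a mixed graph with underlying graph $K_4$ in which some two disjoint links are edges. It is *proper* if it has at least one arc.
- The *aligned prism* has vertices $v_i,v_i'$, edges $v_iv_i'$, and arcs $(v_i,v_{i+1})$ and $(v'_i,v'_{i+1})$, for $i=1,2,3$ (indices modulo 3).

**Theorem 1** *For a strongly connected mixed graph $G$, the following are equivalent:*

*(a) $\mathrm{MP}(G,r)=\mathrm{LP}(G,r)$ for every requirement $r\ge 0$.*

*(b) $\mathrm{MP}(G,r)=\mathrm{LP}(G,r)$ for every requirement $r\ge \mathbf 1$.*

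*(c) No minor of $G$ is a proper crossed $K_4$ or the aligned prism.*

**Note:** Replace each link $e$ by $r_e\ge1$ parallel copies, each required once. This creates no excluded minor. The two polyhedra of $(G,r)$ are faces of the new ones, obtained by setting $x=0$ on all copies but one. Hence (c) also holds if and only if (2)–(4) describe the MCPP polyhedron of every graph obtained from $G$ by replicating links.

Besides standard network flow theory, we use four known results.

**(K1)** (Edmonds & Johnson, 1973) Let $T\subseteq V$. If $x\ge0$ and $x(\delta(S))\ge1$ whenever $|S\cap T|$ is odd, then $x$ dominates a convex combination of incidence vectors of $T$-joins.

**(K2)** (Edmonds & Johnson, 1970; see Schrijver, 2003, Chapter 36) Consider equations $Mw=d$ with bounds on the variables. Assume that all finite data are integer and that the absolute values in each column of $M$ add up to at most 2. The integer hull is obtained by adding the following inequalities. Add up a set of the equations. For each variable having an odd coefficient in the sum choose one of its finite bounds, so that the total of these bounds differs in parity from the right-hand side of the sum. Then the distances of these variables to the chosen bounds must add up to at least 1.

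**(K3)** (Robertson & Seymour, 1990; see Kawarabayashi, Thomas & Wollan, 2020, Theorem 2.6) Let $\Omega$ be a cyclically ordered set of vertices of a graph. Suppose there is no *cross*, that is, no two disjoint paths whose four ends lie in $\Omega$ and alternate. Then the graph is a union of link-disjoint *pieces*, each with at most three *terminals*, with two properties:

- A vertex lying in $\Omega$ or in two pieces is a terminal of every piece containing it.
- If each piece is replaced by a new vertex joined to its terminals, the resulting graph can be drawn in a disc with $\Omega$ on the boundary in the given order.

**(K4)** (Lovász, 1979, Problem 6.67) In a simple 3-connected graph, three links lie on a circuit unless they have a common end, or are pairwise disjoint and form a cut-set. (The reference treats disjoint links. If exactly two of the links meet at some vertex $v$, use the 2-connectivity of $G-v$.)

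## 3 The two obstructions

In this section $G$ is strongly connected. A minor of either excluded kind is then given by a partition of $V$ into connected *parts*, together with links joining them. Notice that $x$ satisfies (3) whenever some real circulation $f$ has

$$f_a=r_a+x_a\ \ (a\in A),\qquad |f_e|\le r_e+x_e\ \ (e\in E). \tag{5}$$

### 3.1 Crossed $K_4$

**Lemma 1** *Let $B$ be a strongly connected block containing an arc. Its edges can be directed so that it remains strongly connected and no directed circuit consists only of former edges.*

**Proof:** Start with a traversable circuit through an arc, directed accordingly. Let $H\ne B$ be the subgraph directed so far.

There is a traversable path meeting $H$ only in its two distinct ends. This is clear if $H$ is spanning. Otherwise, if there were no such path, each vertex $v$ outside $H$ could be reached from, and could reach, just one vertex $h(v)$ of $H$ by paths with no other vertex in $H$. Adjacent vertices outside $H$ would have the same $h(v)$, and $h(v)$ would be a cut-vertex.

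Add such a path to $H$. If it contains an arc, direct it accordingly. If not, one of its two directions closes no directed circuit of former edges. Repeat until $H=B$. ♦

**Lemma 2** *If $G$ has a proper crossed $K_4$ as a minor, then $\mathrm{MP}(G,r)\neq\mathrm{LP}(G,r)$ for some $r\ge\mathbf 1$.*

**Proof:** Let the parts be $V_1,\dots,V_4$, with an edge $e_{13}$ joining $V_1$ to $V_3$ and an edge $e_{24}$ joining $V_2$ to $V_4$. Put $S=V_1\cup V_3$. Then $\delta(S)$ is a minimal cut-set and contains an arc.

If we contract all the edges outside $\delta(S)$, this cut-set lies in one block, to which we apply Lemma 1. Thus we can direct the edges in $E(S)$ so that $G$ becomes a strongly connected mixed graph $G_1$. Moreover, there is a function $\pi:V\to\mathbb R$ that increases strictly along these edges and is equal at the two ends of every other edge.

Choose one link between $V_i$ and $V_{i+1}$ for each $i$ (modulo 4). Let $O$ and $I$ be the sets of chosen links leaving and entering $S$ in $G_1$. Since $\delta(S)$ has links in both directions, we can choose so that $O$ and $I$ are nonempty.

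Let $g$ be an integer circulation with $g\ge3$ on all arcs of $G_1$. Obtain $f$ from $g$ by sending $1/2$ around a circuit formed by $O\cup I$ and links inside the parts. Define $r$ and $x$ as follows.

- On arcs of $G_1$ joining different parts, $r=\lfloor f\rfloor$ and $x=f-r$.
- On arcs inside parts, $r=1$ and $x=f-1$.
- On edges of $G_1$, $r$ is any integer greater than $|f|$. We take $x=1$ inside parts and $x=0$ otherwise.

Then (5) holds. Also $x\ge1$ inside parts, $x=1/2$ on $O\cup I$, and $x=0$ elsewhere. Every nonempty cut-set has weight at least 1, so $x\in\mathrm{LP}(G,r)$.

Conservation of $f$ across $S$ gives $r(\delta(S))\equiv(|I|-|O|)/2\equiv|O|$. Increasing $r_{e_{13}}$ and $r_{e_{24}}$ if necessary, we obtain

$$r(\delta(V_i))\equiv|O\cap\delta(V_i)| \tag{6}$$

for $i=1,2$, and hence also for $i=3,4$.

Suppose that $x$ is a convex combination of semitours. Let $x'$ be one with positive weight, with circulation $X$ as in (1). Write $\Delta_e$ for the increase of $\pi$ along a link $e$. Since $\sum_e\Delta_eX_e=0$, every semitour satisfies

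$$\sum_{e\in A\cup E(S)}\Delta_e\,(r_e+x'_e)\ge0,$$

with equality only if $X=r+x'$ on $E(S)$. The point $x$ gives equality, and so $x'$ does too. Conservation of $X$ and $f$ across $S$ now yields

$$x'(O)-x'(I)=(|O|-|I|)/2 .$$

Between different parts, $x'$ vanishes outside $O\cup I$. By (6), the set of links of $O\cup I$ on which $x'$ is odd is either $O$ or $I$. In the first case $x'(O)\ge|O|$, and so $x'(I)\ge2$. In the second case $x'(I)\ge |I|$, and so $x'(O)\ge2$. Thus $x'(O\cup I)\ge3$ for all the semitours used, while $x(O\cup I)=2$, a contradiction. ♦

### 3.2 The aligned prism

**Lemma 3** *If $G$ has the aligned prism as a minor, then $\mathrm{MP}(G,r)\neq\mathrm{LP}(G,r)$ for some $r\ge\mathbf 1$.*

**Proof:** Let the parts be $V_i,V'_i$, and let $e_i$ be the chosen edge between $V_i$ and $V_i'$. Let $\{i,j,k\}=\{1,2,3\}$. If an edge joins $V_i$ to $V_j$, shrinking $V_1'\cup V_2'\cup V_3'$ gives a proper crossed $K_4$, and the same holds with the two triangles exchanged. If an edge joins $V_i$ to $V'_j$, shrinking $V_j\cup V_j'$ and $V_i'\cup V_k'$ gives one. By Lemma 2, we may assume that every edge between different parts joins some $V_i$ to $V'_i$.

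Take an integer circulation $g$ with $g\ge3$ on $A$. Extend each triangle to a circuit through its three parts, and obtain $f$ by sending $1/3$ forward around both circuits. Define $r$ and $x$ by the three rules above, with $G_1=G$, but put $x_{e_i}=1/3$. Choose the parity of $r_{e_i}$ so that $r-g$ has odd sum over the edges between $V_i$ and $V_i'$.

The nine links of the prism have $x=1/3$, and the other links between parts have $x=0$. Each nonempty cut-set of the prism has at least three links, so $x\in\mathrm{LP}(G,r)$.

We have $r=g$ on the arcs between parts. Hence $r(\delta(S))$ is odd when $S$ is one of the six parts, and therefore also when $S=V_1\cup V_2\cup V_3$. These seven inequalities (4) are tight at $x$. A semitour $x'$ in a convex decomposition of $x$ must then induce a perfect matching of the prism with exactly one edge, say $e_3$. So it uses the arcs from $V_1$ to $V_2$ and from $V_1'$ to $V_2'$.

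The cut-set of $V_1\cup V_1'$ contains only arcs, and $r$ is balanced on it. Thus $r+x'$ is not balanced on it, a contradiction. ♦

## 4 Rounding circulations

### 4.1 Narrow distributions

An integer random variable, or its distribution, is *narrow* if its values lie among three consecutive integers. For $\varphi\in\mathbb R$, $p\in[0,1]$ and $\theta$ uniform in $[0,1)$, put

$$R(\varphi,p)=\Big\lfloor \frac{\varphi+p}2+\theta\Big\rfloor+\Big\lfloor \frac{\varphi-p}2+\theta\Big\rfloor .$$

This variable is narrow, has mean $\varphi$, and is odd with probability $p$. Its distribution $D(\varphi,p)$ is the only one with these three properties. Indeed, if $Y$ has them, then $\lceil Y/2\rceil$ and $\lfloor Y/2\rfloor$ each take at most two consecutive values, with means $(\varphi\pm p)/2$. Both are nondecreasing in $Y$, so their quantile functions add up to that of $Y$.

**Lemma 4** *Let $\zeta,\zeta'$ be jointly distributed integers, odd with probabilities $p,p'$. Let $Y=R(\varphi,p)-R(\varphi',p')$, with the same $\theta$ in both terms. Then $Y$ is narrow and, for every integer $k$,*

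$$\Pr(Y\not\equiv k)\le\max\{\,|\varphi-\varphi'-k|,\ \Pr(\zeta-\zeta'\not\equiv k)\,\}.$$

**Proof:** The difference $\lfloor a+\theta\rfloor-\lfloor a'+\theta\rfloor$ takes only the values $\lfloor a-a'\rfloor$ and $\lceil a-a'\rceil$, and its absolute value has mean $|a-a'|$. Hence $Y$ is narrow and

$$\mathbb E|Y|\le\tfrac12|(\varphi-\varphi')+(p-p')|+\tfrac12|(\varphi-\varphi')-(p-p')|=\max\{|\varphi-\varphi'|,|p-p'|\}.$$

Since $|p-p'|\le\Pr(\zeta\not\equiv\zeta')$, this proves the case $k=0$. The identity $R(\varphi',p')+1=R(\varphi'+1,1-p')$ reduces the general case to it. ♦

Let $\varepsilon_1=(1,-1,0)$, $\varepsilon_2=(0,1,-1)$ and $\varepsilon_3=(-1,0,1)$.

**Lemma 5** *Let $\mu\neq\mu'$ be distributions on $\{b\in\mathbb Z^3:b_1+b_2+b_3=0\}$ with the same three marginals, all narrow. Then there are a point $\beta$ of this set and $t\ne0$ such that $\mu-\mu'$ equals $t$ at each $\beta+\varepsilon_i$, equals $-t$ at each $\beta-\varepsilon_i$, and vanishes elsewhere.*

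**Proof:** Choose $\beta\in\mathbb Z^3$ with $b-\beta\in\{-1,0,1\}^3$ on both supports. The coordinates of $b-\beta$ have a constant sum $s$, and by symmetry we may assume $s\ge0$.

If $s\ge2$, the marginals clearly determine the distribution. If $s=1$, the possible vectors are the permutations of $(1,1,-1)$ and $(1,0,0)$. The marginals at $-1$ determine the masses of the former, and the marginals at $1$ then determine those of the latter.

So $s=0$, and the possible vectors are $0$ and the six vertices $\pm\varepsilon_i$ of a hexagon. Each of the six events $b_i-\beta_i=\pm1$ consists of two consecutive vertices. Hence $\mu-\mu'$ alternates around the hexagon, and it vanishes at the centre because its total is zero. ♦

### 4.2 The rounding theorem

*Rounding data* on a mixed graph consist of a real circulation $f$, a vector $l\in\mathbb Z^A$, and a random vector $Z$ of integers modulo 2 on the links. We require that $Z(\delta(v))\equiv0$ for every vertex $v$, and that

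$$\Pr(Z_a\not\equiv l_a)\le y_a:=f_a-l_a\qquad\forall a\in A. \tag{7}$$

A *rounding* is a random integer circulation $X$, taking finitely many values, such that:

- $\mathbb EX=f$;
- $X_a\ge l_a$ for every arc $a$;
- $X_e$ has distribution $D(f_e,\Pr(Z_e\equiv1))$ for every edge $e$.

**Theorem 2** *If no minor of a mixed graph is a crossed $K_4$ or the aligned prism, then all rounding data on it have a rounding.*

Strong connectivity is not assumed here. We will reduce the theorem to three cases: the edges have a common end, lie on a circuit, or form a cut-set of size three.

### 4.3 Edges with a common end

**Lemma 6** *Suppose that all edges are incident to a vertex $\rho$. Let $f$ be a circulation and let $l\in\mathbb Z^A$ satisfy $y=f-l\ge0$ on $A$. For each edge $e$, let $D_e$ be a narrow distribution with mean $f_e$. Suppose that there are jointly distributed variables $b_e\sim D_e$ with*

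$$\Pr\big(b(E(S))\not\equiv l(A(S))\big)\le y(A(S))\qquad\forall S\subseteq V\setminus\{\rho\}. \tag{8}$$

*Then there is a random integer circulation $X$, taking finitely many values, with $\mathbb EX=f$, $X\ge l$ on $A$, and $X_e\sim D_e$ on $E$.*

**Proof:** Let $D_e$ be supported on $\{m_e,m_e+1,m_e+2\}$. Consider the system

$$\partial X(v)=0\ \ (v\ne\rho),\qquad X_e-s_e-2z_e=m_e\ \ (e\in E),$$

$$X_a\ge l_a,\qquad m_e\le X_e\le m_e+2,\qquad 0\le s_e,z_e\le1 .$$

It has the form required in (K2). Define a random integer vector $w$ by taking $X_a=l_a$ and $X_e=b_e$, with $s_e,z_e$ the binary digits of $b_e-m_e$. Let $w^*$ be its mean, with each $l_a$ replaced by $f_a$. Then $w^*$ solves the system.

Take an inequality from (K2), and let $S$ be the set of vertices whose equations were added. Its arc variables are those of $A(S)$, and they contribute $y(A(S))$ at $w^*$.

Whenever $b(E(S))\equiv l(A(S))$, the vector $w$ satisfies the summed equation modulo 2, so it does not attain all the chosen bounds. Its arc variables do attain them, so its other variables contribute at least 1. Taking means and using (8), these other variables contribute at least $1-y(A(S))$ at $w^*$.

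Thus $w^*$ is the mean of a random integer solution. In that solution $X_e$ has mean $f_e$ and equals $m_e+1$ with probability $s_e^*=\Pr(b_e=m_e+1)$. Hence $X_e\sim D_e$. ♦

Given rounding data, we can draw each $b_e$ from its prescribed distribution conditioned on $b_e\equiv Z_e$. Then $b(E(S))\equiv Z(A(S))$, and (7) implies (8). So *Theorem 2 holds when the edges have a common end.*

We also use Lemma 6 for a subgraph $H$ consisting of arcs, with terminals $v_1,\dots,v_k$ that need not be distinct. For $b\in\mathbb R^k$, let $F_H(b)$ be the set of vectors $X\ge l$ on the arcs of $H$ such that

$$\partial X(v)=\sum_{i:\,v_i=v}b_i\qquad\forall v\in V(H).$$

For integer $b$ this polyhedron is integral. A distribution $\mu$ on $\mathbb Z^k$ is *feasible for $H$* if there is a random integer pair $(b,X)$ with $b\sim\mu$, $X\in F_H(b)$ and $\mathbb EX=f|_H$. Joining a new vertex $\rho$ to the terminals by $k$ edges, Lemma 6 gives a sufficient condition for some distribution with prescribed narrow marginals to be feasible.

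## 5 Edges on a circuit

**Lemma 7** *Suppose that no minor of $G$ is a crossed $K_4$. Let $F\subseteq E$ lie on a circuit $C$, and let $\Omega$ be the set of ends of $F$, ordered as on $C$. Then $G-F$ has no cross on $\Omega$.*

**Proof:** Let $P,Q$ be a cross. Among the circuits containing $F$ and inducing the same order on $\Omega$, choose $C$ with the fewest links outside $P\cup Q$. The paths $P$ and $Q$ consist of links of $C$ and of *chords*, which are paths meeting $C$ only in their ends.

Both segments of $C$ between the ends of a chord contain a link of $F$. Otherwise we could substitute the chord for a segment without changing the order on $\Omega$. That segment is not contained in the forest $P\cup Q$, so this would contradict the choice of $C$.

Suppose that two chords have four distinct alternating ends. They divide $C$ into four segments, and of any two consecutive segments at least one meets $F$. So two opposite segments both meet $F$, and we obtain a crossed $K_4$.

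Hence all the chords can be drawn without crossings in a disc bounded by $C$. But then $P$ and $Q$ are disjoint curves in the disc with alternating ends on its boundary, which is impossible. ♦

The next proof uses two familiar devices: face potentials for planar flows (see Hassin, 1981) and rounding with a common random threshold (see Bertsimas, Teo & Vohra, 1999).

**Lemma 8** *Theorem 2 holds when all the edges lie on a circuit.*

**Proof:** By Lemma 7 we can apply (K3) to $G-E$. Replace each piece $H$ by a new vertex, with a *leg* directed to it from each terminal $v_i$. Each edge joins consecutive vertices of $\Omega$, so it can be drawn just outside the disc. We obtain a plane graph $G^*$ in which every edge of $E$ borders the outer face.

On the leg at $v_i$, define $f$ as $\partial(f|_H)(v_i)$, and define $Z$ as the sum of $Z$ over the arcs of $H$ at $v_i$. Then $f$ is a circulation on $G^*$ and $Z$ is a circulation modulo 2. Hence we can assign to each face $h$ a real number $\varphi_h$ and a random residue $\zeta_h$, both zero on the outer face, such that

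$$f_e=\varphi_h-\varphi_{h'},\qquad Z_e\equiv\zeta_h-\zeta_{h'}$$

for each link $e$ of $G^*$ with left face $h$ and right face $h'$.

Using one $\theta$ for all the faces, put

$$\Phi_h=R(\varphi_h,\Pr(\zeta_h\equiv1)),\qquad X^*_e=\Phi_h-\Phi_{h'}.$$

Then $X^*$ is an integer circulation on $G^*$ with mean $f$. Since $\Phi$ vanishes on the outer face, $X_e^*$ has the prescribed distribution for each $e\in E$.

Fix a piece $H$. Let $b$ be the vector of values of $X^*$ on its legs, and let $\mu$ be its distribution. It suffices to prove that $\mu$ is feasible for $H$. We can then extend $X^*$ into every piece, conditionally on the values on its legs, and obtain a rounding.

*Some distribution with the marginals of $\mu$ is feasible.* These marginals are narrow by Lemma 4. To check (8), take $S\subseteq V(H)$ and let $b(S)=\sum_{v_i\in S}b_i$. Cut-sets are now taken in $H$. As there are at most three legs, there are faces $h,h'$, possibly equal, with

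$$b(S)=\Phi_h-\Phi_{h'},\qquad f(A^+(S))-f(A^-(S))=\varphi_h-\varphi_{h'},\qquad Z(A(S))\equiv\zeta_h-\zeta_{h'}.$$

Put $k=l(A^+(S))-l(A^-(S))$. By (7), both $|\varphi_h-\varphi_{h'}-k|$ and $\Pr(\zeta_h-\zeta_{h'}\not\equiv k)$ are at most $y(A(S))$. Lemma 4 gives (8), and Lemma 6 gives a feasible distribution $\mu'$ with the same marginals as $\mu$.

*The two distributions coincide.* This is immediate with at most two legs, whose values add up to zero. With three legs, suppose that $\mu\ne\mu'$. By Lemma 5, there are values $\theta_1<\theta_2<\theta_3$ at which $b$ runs, in some order, through the three points $\beta+\varepsilon_i$ or through the three points $\beta-\varepsilon_i$.

Consider the potentials $\Phi$ of the three faces around the new vertex, counted with repetition. Between any two of $\theta_1,\theta_2,\theta_3$, each potential increases by 0, 1 or 2. The corresponding change in $b$ is a permutation of $\pm(1,1,-2)$, so the three increases are distinct and add up to 3. The sum of the three potentials thus increases by 3 from $\theta_1$ to $\theta_2$, from $\theta_2$ to $\theta_3$, and from $\theta_1$ to $\theta_3$. This is a contradiction. ♦

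## 6 Three edges forming a cut-set

This is the case in which the directions of the arcs matter. A digraph $H$ has a *directed triangle at* $v_1,v_2,v_3$ if it has disjoint connected vertex sets $W_i\ni v_i$ with an arc from $W_i$ to $W_{i+1}$ for each $i$ (modulo 3).

**Lemma 9** *Let $\mu$ be feasible for $H$, with mass at least $t>0$ at each point $\beta+\varepsilon_i$. Suppose that $H$ has no directed triangle at its terminals $v_1,v_2,v_3$. Then moving mass $t$ from each $\beta+\varepsilon_i$ to $\beta-\varepsilon_i$ gives a feasible distribution.*

**Proof:** Let $Y^i\in F_H(\beta+\varepsilon_i)$ be the mean of $X$ conditioned on $b=\beta+\varepsilon_i$. Since the polyhedra involved are integral, it suffices to show that

$$Y^1+Y^2+Y^3\in F_H(\beta-\varepsilon_1)+F_H(\beta-\varepsilon_2)+F_H(\beta-\varepsilon_3). \tag{9}$$

The average of the $Y^i$ lies in $F_H(\beta)$, which therefore contains an integer point $X^0$. Its *residual digraph* has all the arcs of $H$, and the reverse of each arc with $X^0_a>l_a$. The vector $Y^i-X^0$ shows that it has a directed path from $v_i$ to $v_{i+1}$. So the terminals can all reach one another, and each $F_H(\beta-\varepsilon_i)$ is nonempty.

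Suppose that (9) fails. Then some cost vector $c$ satisfies

$$\sum_i cY^i<\sum_i\min\{cX:X\in F_H(\beta-\varepsilon_i)\}.$$

All these polyhedra have the same recession cone, so we may choose $X^0$ of minimum cost in $F_H(\beta)$. Give length $c_a$ to each arc and $-c_a$ to its reverse, if present. There is no negative directed circuit. Write $d$ for distance in the residual digraph, and $d_{ij}=d(v_i,v_j)$.

By shortest path augmentation, the minimum costs in $F_H(\beta+\varepsilon_i)$ and $F_H(\beta-\varepsilon_i)$ are $cX^0+d_{i,i+1}$ and $cX^0+d_{i+1,i}$. Hence $\sum_i d_{i,i+1}<\sum_i d_{i+1,i}$. We can therefore choose numbers $\alpha_i$ with

$$\alpha_i+d_{i,i+1}<\alpha_{i+2}+d_{i+2,i+1},\qquad i=1,2,3. \tag{10}$$

Place each vertex $w$ reachable from the terminals in $W_i$, where $i$ is the smallest index minimizing $\alpha_i+d(v_i,w)$. If $w\in W_i$, the triangle inequality shows that a shortest path from $v_i$ to $w$ lies in $W_i$. So $W_i$ is connected.

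Let $P_i$ be a shortest path from $v_i$ to $v_{i+1}$. For $w$ on $P_i$, subtracting $d(w,v_{i+1})$ from both sides of (10) gives

$$\alpha_i+d(v_i,w)<\alpha_{i+2}+d(v_{i+2},w).$$

Thus $P_i$ avoids $W_{i+2}$. Since $v_i$ lies on both $P_i$ and $P_{i-1}$, it belongs to $W_i$. So $P_i$ has a residual arc from $W_i$ to $W_{i+1}$.

This is not a reversed arc. If it were, its ends would be joined in both directions with opposite lengths. The three distances $d(v_j,\cdot)$ would then change by the same amount along it, and its ends would lie in the same set. We have found a directed triangle in $H$, a contradiction. ♦

**Lemma 10** *Theorem 2 holds when $E$ is a cut-set with three links.*

**Proof:** Let $H,H'$ be the digraphs on the two sides, and direct the edges as $e_i=(v_i',v_i)$, with $v_i$ in $H$. Shrinking either side gives rounding data on a graph whose edges have a common end. By Section 4.3, there are two distributions $\mu,\mu'$ for $b=(X_{e_1},X_{e_2},X_{e_3})$, both with the prescribed marginals, such that $\mu$ is feasible for $H$ and the distribution of $-b$ under $\mu'$ is feasible for $H'$. If $\mu=\mu'$, we combine the two sides conditionally on $b$.

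Otherwise apply Lemma 5. Exchanging the indices 1 and 2 if necessary, we may assume $t>0$. If $H$ has no directed triangle at $v_1,v_2,v_3$, Lemma 9 allows us to replace $\mu$ by $\mu'$. If $H'$ has none at $v_1',v_2',v_3'$, the same lemma, applied with centre $-\beta$, allows us to replace $\mu'$ by $\mu$. If both triangles exist, they form an aligned prism with $e_1,e_2,e_3$, which is excluded. ♦

## 7 Proofs of the theorems

A *2-separation* of a block is a partition of its links into two sets, each with at least two links, that have exactly two vertices in common. The signs in the next proof come from the theory of substitute and complement arcs (Duffin, 1965; Granot & Veinott, 1985).

**Lemma 11** *Let $G$ be a block with no crossed $K_4$ minor and no 2-separation having an edge on each side. Then its edges have a common end, lie on a circuit, or form a cut-set with three links.*

**Proof:** We use induction on the number of links. The result is clear with at most three. If there is a 2-separation, one side consists of arcs, and we reduce it to a single arc by deletions and contractions. This preserves the hypotheses, and each conclusion carries back to $G$. So we may assume that $G$ is simple and 3-connected.

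For two edges $e,e'$, follow a circuit through both. Put $\sigma(e,e')=1$ if it uses both or neither in their reference directions, and $\sigma(e,e')=-1$ otherwise. This does not depend on the circuit. For adjacent edges that is clear. For disjoint edges, two circuits giving different signs would contradict Lemma 7 with $F=\{e,e'\}$.

Call three edges a *negative triple* if the product of their three signs is $-1$. A negative triple lies on no circuit, so (K4) applies to it.

Take a circuit $C$ containing as many edges as possible, and suppose that it misses an edge $e_1$. There is a path through $e_1$ meeting $C$ only in its two distinct ends. By the choice of $C$, the two segments between these ends contain edges $e_2$ and $e_3$, respectively. Directing the three paths from the same end shows that $\{e_1,e_2,e_3\}$ is negative. If there is no other edge, (K4) finishes the proof.

Let $e_4$ be any other edge. Two of the signs $\sigma(e_i,e_4)$ agree, say for $i=1,2$, so $\{e_1,e_2,e_4\}$ is negative too. If $e_1,e_2$ were disjoint, both triples would be cut-sets. Their symmetric difference $\{e_3,e_4\}$ would then be a cut-set, contradicting 3-connectivity. So, by (K4), all four edges have a common end. As $e_4$ was arbitrary, every edge contains the common end of $e_1,e_2,e_3$. ♦

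**Proof of Theorem 2:** We use induction on the number of links. Rounding data restrict to blocks, which can be rounded independently. So assume that $G$ is a block.

Suppose that there is a 2-separation $G_1,G_2$, with common vertices $u,v$ and an edge on each side. Add a new edge with reference direction $(u,v)$ to $G_1$, and one with reference direction $(v,u)$ to $G_2$. Both new graphs have fewer links than $G$. They are minors of $G$, because each side contains a path from $u$ to $v$ through one of its edges.

The vectors $f$ and $Z$ extend uniquely to rounding data on the new graphs, with the same values on the two new edges. By induction both graphs have roundings, and the new edges have the same distribution in them. Couple the roundings so that these two values agree, and remove the new edges. This gives a rounding on $G$.

If there is no such separation, apply Lemma 11 and then Section 4.3, Lemma 8 or Lemma 10. ♦

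Theorem 1 excludes only proper crossed $K_4$'s, so we need one more observation.

**Lemma 12** *A block that has an arc and a crossed $K_4$ minor has a proper crossed $K_4$ minor.*

**Proof:** We may assume that all six links of the given minor are edges. The block then contains a subdivision $K$ of $K_4$ with an edge on each of its six paths. If some arc lies on $K$, we keep it as the representative of its path and are done.

Otherwise take a path $L$ through an arc, meeting $K$ only in its distinct ends $p,q$. If $p,q$ lie on one of the six paths, we reroute that path along $L$ and conclude in the same way.

If they do not, choose two opposite paths having neither $p$ nor $q$ in their interiors. The other four paths form a circuit containing $p$ and $q$. One of these vertices, say $p$, is interior to a path. Contract $q$ along its path into a branch vertex $w$, unless it already is one. Contract $p$ into the end of its path that is next to $w$ on the circuit. Now $L$ can replace one of the four paths, while the two chosen paths keep their edges. ♦

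**Proof of Theorem 1:** Clearly (a) implies (b), and (b) implies (c) by Lemmas 2 and 3.

Assume (c), and let $x\in\mathrm{LP}(G,r)$. By (3) and Hoffman's circulation theorem, there is a circulation $f$ satisfying (5). Let $T$ be the set of vertices $v$ with $r(\delta(v))$ odd. By (4) and (K1), there is a random $T$-join $J$ with $\Pr(e\in J)\le x_e$ for every link $e$. Let $l=r|_A$, and let $Z$ be $r$ plus the incidence vector of $J$, modulo 2. Then $(f,l,Z)$ are rounding data.

On each block containing an arc, let $X$ be a rounding, which exists by Lemma 12 and Theorem 2. On each other block, orient the even subgraph $\{e:Z_e\equiv 1\}$ to obtain a circulation $X\equiv Z$ with values in $\{0,\pm1\}$.

Let $x'$ be the smallest nonnegative integer vector satisfying (1) with this $X$. It is a random semitour, and $\mathbb Ex'_a=x_a$ for every arc $a$. For an edge $e$ there are two cases.

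(i) $|X_e|\le r_e+1$ always. Then $x_e'$ is the indicator of the event $X_e\not\equiv r_e$, so $\mathbb Ex_e'=\Pr(e\in J)\le x_e$.

(ii) Some value of $X_e$ has absolute value at least $r_e+2$. Then $e$ lies in a block that was rounded. Since $X_e$ is narrow, either $X_e\ge r_e$ always or $X_e\le-r_e$ always. So $x_e'=|X_e|-r_e$, and $\mathbb Ex_e'=|f_e|-r_e\le x_e$.

Thus $x-\mathbb Ex'$ is nonnegative and supported on edges. Adding two copies of an edge to a semitour gives a semitour, so $x\in\mathrm{MP}(G,r)$. ♦

## 8 Applications to routing problems

**Mixed CPP and connected Mixed RPP:** Inequalities (3) and (4) can be separated in polynomial time (Nobert & Picard, 1996; Padberg & Rao, 1982). On a strongly connected graph satisfying (c), with nonnegative costs, the ellipsoid method therefore finds an optimal semitour in polynomial time. This solves the MCPP on these graphs. It also solves the Mixed Rural Postman Problem on them when the required links form a connected spanning subgraph.

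Condition (c) holds in the following cases, among others.

- $G$ is undirected, directed or series-parallel.
- Any two edges have a common end, the arcs being arbitrary.
- $G$ is planar and all its edges border one face. This property is preserved under minors, and neither kind of obstruction has it.
- $G$ is the prism with three edges joining two oppositely directed triangles.

Condition (c) can be tested in polynomial time. Enumerate the choices of six or nine links and their roles in the obstruction. It remains to find disjoint connected subgraphs containing prescribed sets of their ends. With a bounded number of prescribed vertices, this is a polynomial problem (Robertson & Seymour, 1995).

**Windy Postman Problem:** Let $G$ be strongly connected, with no crossed $K_4$ (proper or not) and no aligned prism as a minor. Theorem 2 can then be used on every block in the last proof, so that $\mathbb EX=f$ on the edges too. The numbers of traversals of an edge in its two directions are $(r_e+x_e\pm f_e)/2$. Hence the formulation with two variables per edge, with odd cut inequalities added, also defines an integral polyhedron. For undirected graphs and $r=\mathbf 1$ this is the series-parallel theorem of Zaragoza Martínez (2008).

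**Fractional solutions on arbitrary graphs:** Theorem 2 also gives information on a single instance. Given $x\in\mathrm{LP}(G,r)$ and $f$ as in (5), turn every edge with $|f_e|=r_e+x_e$ into an arc in the direction of its flow. Then delete all the arcs with $x_a=0$. Call the result $G_{x,f}$.

**Theorem 3** *For any mixed graph $G$ and requirement $r$, let $x\in\mathrm{LP}(G,r)\setminus\mathrm{MP}(G,r)$ and let $f$ be a circulation satisfying (5). Then $G_{x,f}$ has a crossed $K_4$ or the aligned prism as a minor.*

**Proof:** Suppose not. After turning the edges into arcs, define $(f,l,Z)$ as in the proof of Theorem 1. On the deleted arcs $f=l\equiv Z$. So the restriction of $f$ to $G_{x,f}$ has integer net outflows, and some integer vector $g$ on $G_{x,f}$ has the same ones.

Then $(f-g,l-g,Z-g)$ are rounding data on $G_{x,f}$. Take a rounding, add $g$, and restore the constant values on the deleted arcs. Cases (i) and (ii) above now show that $x\in\mathrm{MP}(G,r)$, a contradiction. ♦

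## 9 Conclusions

For a strongly connected mixed graph, the trivial, balanced-set and odd cut inequalities describe the postman polyhedron for all requirements exactly when the graph has no proper crossed $K_4$ and no aligned prism as a minor. In any mixed graph, a point that they fail to cut off exhibits a crossed $K_4$ or an aligned prism in the sense of Theorem 3. This indicates where a separation procedure should look for further cuts.

Theorem 1 does not classify individual pairs $(G,r)$. For example, a positive requirement with even degrees gives a complete description on every strongly connected graph. In particular, we do not settle the classification for the single requirement $r=\mathbf 1$. Nor do we treat required subgraphs with several components, for which connectivity and Path-Bridge inequalities appear.
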